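# STOCHASTIC AND DYNAMIC VEHICLE ROUTING BEYOND THE NEAREST-NEIGHBOR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the dynamic traveling repairman problem in the plane, with a fixed number of uncapacitated vehicles, renewal arrivals and i.i.d. demand locations. Bertsimas and van Ryzin proved heavy traffic lower bounds on the mean system time with constant $\gamma=2/(3\sqrt\pi)\approx0.376$, and showed that their nearest-neighbor argument can give no more. We prove both the spatially unbiased and the spatially biased bound with $\gamma=2/5$. The location density is arbitrary, the normalized interarrival times need only be uniformly integrable, and the policy need only be unable to foresee future locations. Under the hypotheses for which the traveling salesman policies were originally analyzed, their guarantee improves from $9\pi\beta^2/8\approx1.79$ to $25\beta^2/8\approx1.58$, where $\beta\approx0.712$ is the traveling salesman constant. The proof combines a count of nearby pairs of waiting demands with a first-moment count of routes.

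DYNAMIC TRAVELING REPAIRMAN PROBLEM; HEAVY TRAFFIC; LOWER BOUNDS; FIRST MOMENT METHOD

AMS 2020 SUBJECT CLASSIFICATION: PRIMARY 60D05; SECONDARY 60K25, 90B06

## 1. Introduction

A fleet that serves requests as they appear must trade travel against delay. If requests are allowed to accumulate, they can be visited along short routes. If they are served promptly, successive stops lie far apart. When on-site work takes up nearly all of the fleet's time, as it may in a busy repair or delivery service, little time is left for travel and a long wait cannot be avoided. Lower bounds on this wait tell us how much could be gained by improving a given dispatching rule.

1.1. *The dynamic traveling repairman problem (DTRP).* In the model of Bertsimas and van Ryzin [2], [3], [4], demands arrive at rate $\lambda$ at independent locations with density $f$. They are served by $m$ vehicles of speed $v$, and on-site service takes a fraction $\rho$ of the vehicles' time. Theorems 1 and 2 of [4] state that, as $\rho\to1$, the optimal mean system time satisfies

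$$T^*\ \ge\ (1-o(1))\,\gamma^2\,\frac{\lambda\,\Xi}{m^2v^2(1-\rho)^2}\tag{1}$$

with $\gamma=2/(3\sqrt\pi)$. Here $\Xi=(\int f^{1/2})^2$ if all locations must receive the same mean wait, and $\Xi=(\int f^{2/3})^3$ otherwise. Both $f$ and the policy's normalized waiting-time profile are assumed to be Lipschitz and bounded away from zero and infinity.

Policies that serve batches along traveling salesman (TSP) tours achieve the right side of (1) with $\beta/\sqrt2$ in place of $\gamma$. Here $\beta$ is the constant of Beardwood, Halton and Hammersley [1]. Numerically $\beta\approx0.712$ [6], and Dong and Cao [7] prove $0.6421\le\beta\le0.8810$.

Later papers often quote (1) with $\gamma=\beta/\sqrt2$, a value conjectured in [4] and usually attributed to Xu's thesis [14]; see, for example, [11, (4) and (5)]. That statement is not valid for general causal policies, as we check in Section 5. We have not seen the thesis and make no claim about narrower classes of policies. Recent work of Cachon, Cetin and Yu [5] finds the order of $T^*$ when demands may be served at a distance, but does not address the constant. To our knowledge, $2/(3\sqrt\pi)$ is the best valid constant published for (1).

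1.2. *Overview and contribution.* We prove (1) with $\gamma=2/5$ in both cases (Theorems 1 and 2). We also remove the smoothness and boundedness assumptions on the density and on the policy. The new constant does not close the gap between the lower and upper bounds.

Section 6 of [4] shows that the old constant is exact for a relaxation in which demands are removed one at a time with no route joining them. An improvement must therefore use the route, and we use it in two ways.

First, a given mean wait allows only a limited number of pairs of demands to be close together and present at the same time. This is the idea behind the bound of [4]. Consecutive stops draw on this supply, but so do stops two places apart. A route with short edges must therefore avoid sharp turns.

Second, routes with short edges and few sharp turns are too scarce to cover all demands soon after they arrive. We show this by a first-moment argument, in the spirit of the annealed bound of Vannimenus and Mézard [13] for the static TSP. Bounding a self-avoiding path by one with short memory is an idea of Fisher and Sykes [8], used in the continuum by Hall [9]. What is new here is the combination of the two counts.

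Section 2 gives definitions and Section 3 proves the lower bounds. Section 4 derives the improved guarantees, and Section 5 discusses the value $\beta/\sqrt2$. Section 6 gives a weaker bound for policies that know the future.

## 2. Notation and definitions

2.1. *Problem definition.* Demand $i=1,2,\dots$ arrives at time $t_i\ge0$ at location $X_i\in\mathbb R^2$ and requires on-site time $s_i$. Vehicles move at speed at most $v$. To serve demand $i$, one vehicle must stand at $X_i$ for time $s_i$, starting no earlier than $t_i$. A vehicle serves one demand at a time.

Let $\mathcal F_0$ be generated by all arrival times, all on-site times, the initial state and any random numbers used by the policy. We assume the following.

1. The gaps $t_{i+1}-t_i$ are nonnegative and i.i.d. with mean $1/\lambda$.
2. The $s_i$ are i.i.d. with mean $\bar s$, and $\rho=\lambda\bar s/m<1$.
3. The $X_i$ are i.i.d. with density $f$ and are independent of $\mathcal F_0$.

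Write $C_i$ for the completion time of demand $i$, and $T_i=C_i-t_i$ for its system time. Let $\mathcal F_j$ be generated by $\mathcal F_0$ and $X_1,\dots,X_j$. A policy is *causal* if $\{C_i<t_j\}\in\mathcal F_j$ for all $i<j$. Any policy that learns a location only when the demand arrives is causal. This includes the policies of [4].

For bounded measurable $c\ge0$, put

$$T[c]=\limsup_{n\to\infty}\frac1n\sum_{i\le n}E[c(X_i)T_i],\qquad T=T[1].$$

In steady state $T$ is the usual mean system time. A policy is *admissible* if it is causal and $T<\infty$.

The travel distance available per demand is

$$\delta=v(m/\lambda-\bar s)=mv(1-\rho)/\lambda .$$

By *heavy traffic* we mean a family of systems, each with its own policy, in which $f$ and $m$ are fixed, $\delta\to0$, and the variables $\lambda(t_2-t_1)$ are uniformly integrable. This covers the limit $\rho\to1$ with $v$ fixed, $\lambda$ bounded away from zero, and interarrival times of bounded coefficient of variation.

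2.2. *Spatially biased and unbiased policies.* Following [4], a policy is *spatially unbiased* if $T[1_D]=T\int_Df$ for every Borel set $D$. Since $T[\cdot]$ is monotone and sublinear, approximation from above by simple functions shows that such a policy satisfies

$$T[c]\le T\int cf\tag{2}$$

for all bounded measurable $c\ge0$. In the *spatially biased* problem every admissible policy is allowed.

2.3. *Strings and their energy.* It is convenient to measure waiting in arrivals, so let

$$a_i=\#\{j>i:\ t_j\le C_i\}.$$

A *string* is a nonempty list $B=(i_1,\dots,i_\ell)$ of distinct demands. Its *length* is $\sum_{k<\ell}|X_{i_{k+1}}-X_{i_k}|$.

Let $\mu$ be planar Lebesgue measure divided by $\pi$, and set

$$\psi(y)=0.8\,(6-|y|)^+,\qquad\text{so that}\qquad\int\psi\,d\mu=57.6 .$$

Define

$$U(y_1,\dots,y_k)=\sum_{j=1}^k\big(1.6|y_j|+\psi(y_j)\big)+\sum_{j=1}^{k-1}\psi(y_j+y_{j+1}),\qquad Z_k=\int e^{-U}d\mu^{k},$$

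with $U=0$ and $Z_0=1$ for $k=0$. Given $r,\nu>0$, the *energy* of $B$ is

$$H(B)=U(y_1,\dots,y_{\ell-1})+\nu\sum_{i\in B}(\max B-i),\qquad y_k=\frac{X_{i_{k+1}}-X_{i_k}}{r},$$

where $\max B$ is the largest index in $B$. The energy charges for travel, for close pairs one or two places apart, and for age.

## 3. Heavy traffic lower bounds

We cut the vehicles' routes into strings and estimate their total energy from above (Lemma 3) and from below (Lemma 5). Comparing the two gives a weighted bound, which we then specialize to the unbiased and biased cases.

### 3.1. Preliminary lemmas and bounds

3.1.1. *Preliminary lemmas.* We use Kingman's inequality [10]: a random walk started at zero, whose steps have mean $-a<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2a)$.

**Lemma 1.** *For each $\varepsilon\in(0,1)$ there is a constant $R_\varepsilon$, the same for all systems in a heavy traffic family, such that for every $i$ and every Borel set $D$,*

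$$(1-\varepsilon)E[1_D(X_i)a_i]\le\lambda E[1_D(X_i)T_i]+R_\varepsilon .$$

*Proof.* Since $t_{i+a_i}\le C_i$,

$$(1-\varepsilon)a_i-\lambda T_i\le\sup_{k\ge0}\{(1-\varepsilon)k-\lambda(t_{i+k}-t_i)\}.$$

By uniform integrability there is a $b$ with $E\min\{\lambda(t_2-t_1),b\}\ge1-\varepsilon/2$ in every system. Truncating the normalized gaps at $b$ can only increase the supremum. The truncated walk has step mean at most $-\varepsilon/2$ and step variance at most $b^2$. Kingman's inequality gives the claim with $R_\varepsilon=b^2/\varepsilon$. ∎

**Lemma 2.** *Let $K_1,\dots,K_J$ be disjoint compact sets, let $M=\lceil1/\delta\rceil$, and suppose $T<\infty$. For each $n$, the demands $i\le n$ located in $\bigcup_jK_j$ can be partitioned into strings with the following properties.*

*(a) Each string has at most $M$ members, all located in the same $K_j$.*

*(b) If $i$ and $i'$ belong to the same string, then $i'\le i+a_i+M$.*

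*(c) As $n\to\infty$, the total length $L$ and the number $S$ of the strings satisfy*

$$EL\le\delta n+o(n),\qquad ES\le C'\delta n+o(n),$$

*where $C'$ depends only on $m$ and the sets $K_j$.*

*Proof.* Call a demand $i\le n$ *late* if $C_i>n/\lambda$. Suppose $i\le(1-2\varepsilon)n$ is late. Then either $t_{\lfloor(1-2\varepsilon)n\rfloor}>(1-\varepsilon)n/\lambda$ or $T_i>\varepsilon n/\lambda$. The first event has probability tending to zero. By Markov's inequality and $T<\infty$, the expected number of demands satisfying the second is $O(1)$. Since $\varepsilon$ is arbitrary, the expected number of late demands is $o(n)$.

Their expected total on-site time is at most $b\cdot o(n)+nE[s_1;s_1>b]$ for every $b$, so it too is $o(n)$. The expected distance traveled by the fleet during $[0,n/\lambda]$ is therefore at most

$$v(mn/\lambda-n\bar s)+o(n)=\delta n+o(n).$$

Make each late demand in $\bigcup_jK_j$ a string by itself. For each vehicle, list the other demands $i\le n$ in $\bigcup_jK_j$ that it serves, in order of service. By the triangle inequality, the total length of these lists is at most the distance just estimated.

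The number of arrivals by time $C_i$ is $i+a_i$, so $e_i=\min\{i+a_i,n\}$ is nondecreasing along each list. Cut the lists in three steps.

- Cut between successive demands in different sets $K_j$. The sets are a positive distance apart, so the number of these cuts is at most a constant times the total length.
- Cut wherever $\lfloor e_i/M\rfloor$ changes. This takes at most $mn/M$ cuts.
- Make at most $n/M$ further cuts so that no piece has more than $M$ members.

This gives (a) and (c). Within a piece, $i'\le e_{i'}<e_i+M$, which gives (b). ∎

The next lemma is a form of the near-neighbor count in [4]. It is the only step that uses causality.

**Lemma 3.** *Let the policy be admissible, let $K$ be one of the sets in Lemma 2, and suppose $f\le h$ on $K$. Put $\omega=\pi hr^2$, and let $L_K$ be the total length of the strings in $K$. Then*

$$E\sum_{B\text{ in }K}H(B)\le\frac{1.6}{r}EL_K+(57.6\,\omega+\nu)\sum_{i\le n}E[1_K(X_i)(a_i+M)].$$

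*Proof.* The travel terms of $H$ add up to $1.6L_K/r$. By Lemma 2(b), the age term of demand $i$ is at most $\nu(a_i+M)$.

For $i<j$ let $E_{ij}=\{j\le i+a_i+M\}$. The terms involving $\psi$ come from distinct pairs within a string. By (b), their sum is at most

$$\sum_{i\le n}\sum_{j>i}1_K(X_i)\,1_{E_{ij}}\,1_K(X_j)\,\psi\big((X_j-X_i)/r\big).$$

The event $E_{ij}$ is certain if $j-M\le i$, and otherwise equals $\{t_{j-M}\le C_i\}$. In both cases it belongs to $\mathcal F_{j-1}$. As $X_j$ is independent of $\mathcal F_{j-1}$,

$$E\big[1_K(X_j)\psi((X_j-X_i)/r)\mid\mathcal F_{j-1}\big]\le\omega\int\psi\,d\mu=57.6\,\omega .$$

Finally, $\sum_{j>i}1_{E_{ij}}=a_i+M$. ∎

3.1.2. *An eigenvalue bound.* We now estimate the growth of $Z_k$. A monotonicity argument bounds it by that of an explicit $8\times8$ matrix, so no numerical integration is needed.

**Lemma 4.** *There is a constant $C''$ such that $Z_k\le C''\Lambda^k$ for all $k\ge0$, where $\Lambda=1.07\,e^{-4.8}$.*

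*Proof.* Put $g=e^{-\psi}$, $q=1-g$ and $w(y)=e^{-1.6|y|}g(y)$. Call a function *decreasing* if it is nonnegative, radial and nonincreasing in $|y|$. All integrals and convolutions are with respect to $\mu$.

*Step 1: a decreasing eigenfunction.* The kernel $\sqrt{w(x)}\,g(x+y)\sqrt{w(y)}$ is symmetric, square integrable and strictly positive. By the Perron–Frobenius theorem for such kernels [12, Theorem XIII.43], the norm $\Lambda_0$ of its operator $\mathcal K$ is a simple eigenvalue with a positive eigenfunction $\phi$. Simplicity and rotation invariance make $\phi$ radial. For $k\ge1$,

$$Z_k=\langle\sqrt w,\mathcal K^{k-1}\sqrt w\rangle\le\Lambda_0^{k-1}\int w ,$$

so it suffices to show $\Lambda_0\le\Lambda$.

The integrable function $F=\sqrt w\,\phi$ satisfies $\Lambda_0F=w\cdot(F*g)$. Since $\log g$ is $0.8$-Lipschitz, so is $\log(F*g)$. On the other hand, $\log w$ falls at rate at least $0.8$ along every ray. Hence $F$ is decreasing.

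Write

$$[F_1,F_2,F_3]=\iint F_1(x)F_2(y)F_3(x+y).$$

For radial functions this form is symmetric in its three arguments. Multiplying the eigenvalue equation by $F/w$ and integrating gives

$$\Lambda_0\int F^2/w=\Big(\int F\Big)^2-[F,F,q].\tag{3}$$

*Step 2: averaging over annuli.* Let $A_i=\{i-1\le|y|<i\}$ for $i\le7$, so that $\mu(A_i)=2i-1$, and let $A_8=\{|y|\ge7\}$. For decreasing $F_1$, let $\bar F_1$ equal the average of $F_1$ on each of $A_1,\dots,A_7$ and vanish on $A_8$. Then $\bar F_1$ is decreasing.

A convolution of decreasing functions is decreasing. Indeed, each is a mixture of indicators of centered discs, and the overlap of two discs shrinks as their centers separate. Apply Chebyshev's inequality for similarly ordered functions to $F_1$ and $F_2*F_3$ on each annulus, and discard the contribution of $A_8$. For decreasing $F_1,F_2,F_3$ this gives

$$[F_1,F_2,F_3]\ge[\bar F_1,F_2,F_3].$$

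Three applications yield $[F,F,q]\ge[\bar F,\bar F,\bar q]$.

Set $x_i=\int_{A_i}F$ and $\sigma_i=e^{4.8}\int_{A_i}w$. By Cauchy–Schwarz, $\int_{A_i}F^2/w\ge e^{4.8}x_i^2/\sigma_i$. Thus (3) implies

$$e^{4.8}\Lambda_0\sum_{i=1}^8\frac{x_i^2}{\sigma_i}\le\sum_{i,j=1}^8G_{ij}x_ix_j,\tag{4}$$

where $G_{i8}=G_{8i}=1$ and

$$G_{ij}=1-\frac{[1_{A_i},1_{A_j},\bar q]}{(2i-1)(2j-1)}\qquad(i,j\le7).$$

*Step 3: formulas for the coefficients.* We have

$$\sigma_i=\int_{i-1}^i2t\,e^{-0.8t}dt\ \ (i\le6),\qquad\sigma_7=\int_6^72t\,e^{4.8-1.6t}dt,\qquad\sigma_8=\int_7^\infty2t\,e^{4.8-1.6t}dt .$$

The average of $g$ on $A_l$ is

$$g_l=\frac{\big[e^{0.8(t-6)}(2.5t-3.125)\big]_{t=l-1}^{t=l}}{2l-1}\quad(l\le6),\qquad g_7=1 .$$

Let $D_l$ be the centered disc of radius $l$. Then $\bar q=\sum_{l=1}^6b_l1_{D_l}$, where $b_l=g_{l+1}-g_l$. To five places,

$$(b_1,\dots,b_6)=(0.01502,\ 0.03480,\ 0.07750,\ 0.17223,\ 0.38277,\ 0.30341).$$

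The symmetric function $V(a,b,c)=[1_{D_a},1_{D_b},1_{D_c}]$ has a classical closed form. If $c\ge a+b$, it equals $a^2b^2$. If $a,b,c$ are the sides of a triangle with area $\Delta$ and opposite angles $\alpha_a,\alpha_b,\alpha_c$, then

$$\pi V(a,b,c)=b^2c^2\alpha_a+a^2c^2\alpha_b+a^2b^2\alpha_c-\Delta\,(a^2+b^2+c^2).\tag{5}$$

To verify (5), note that the two sides agree at $c=a+b$. Each has derivative $b^2\alpha_a+a^2\alpha_b-2\Delta$ with respect to $c^2$, this being the area common to discs of radii $a$ and $b$ whose centers are $c$ apart.

Consequently, for $i,j\le7$,

$$G_{ij}=1-\sum_{l=1}^6b_l\,\frac{V(i,j,l)-V(i-1,j,l)-V(i,j-1,l)+V(i-1,j-1,l)}{(2i-1)(2j-1)} .\tag{6}$$

For example, $V(1,7,6)=36$ and $V(1,6,6)=33.455\ldots$, so $G_{17}=1-b_6(2.544\ldots)/13=0.9406\ldots$.

*Step 4: the matrix inequality.* Evaluating these formulas and rounding upward gives the following upper bounds on $G_{ij}$ and $\sigma_i$. The table also lists a test vector $z$ and the resulting upper bounds on $\Sigma_i=\sum_{j=1}^8G_{ij}\sigma_jz_j$.

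| $i$ | $G_{i1}$ | $G_{i2}$ | $G_{i3}$ | $G_{i4}$ | $G_{i5}$ | $G_{i6}$ | $G_{i7}$ | $G_{i8}$ | $\sigma_i$ | $z_i$ | $\Sigma_i$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| 1 | .021 | .038 | .079 | .170 | .372 | .694 | .941 | 1 | .598 | 31 | 32.9 |
| 2 | .038 | .059 | .117 | .246 | .460 | .683 | .860 | 1 | .888 | 36 | 38.1 |
| 3 | .079 | .117 | .218 | .384 | .547 | .670 | .787 | 1 | .677 | 46 | 48.5 |
| 4 | .170 | .246 | .384 | .513 | .599 | .675 | .752 | 1 | .429 | 60 | 63.6 |
| 5 | .372 | .460 | .547 | .599 | .645 | .692 | .742 | 1 | .249 | 78 | 82.6 |
| 6 | .694 | .683 | .670 | .675 | .692 | .716 | .748 | 1 | .138 | 97 | 102.7 |
| 7 | .941 | .860 | .787 | .752 | .742 | .748 | .763 | 1 | .053 | 113 | 120.1 |
| 8 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | .016 | 140 | 148.5 |

In every row $\Sigma_i\le1.07z_i$. Using the symmetry of $G$ and

$$2x_ix_j\le x_i^2\frac{\sigma_jz_j}{\sigma_iz_i}+x_j^2\frac{\sigma_iz_i}{\sigma_jz_j},$$

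we obtain $\sum_{i,j}G_{ij}x_ix_j\le1.07\sum_ix_i^2/\sigma_i$. By (4), $\Lambda_0\le1.07e^{-4.8}$. ∎

3.1.3. *Preliminary lower bounds.* The next lemma bounds from below the expected energy of any way of arranging the demands of a region into strings.

**Lemma 5.** *Let $K$ be compact, with $f\le h$ on $K$ and $p=\int_Kf<1$. Put $\omega=\pi hr^2$ and $\theta=\omega\Lambda/(1-e^{-\nu})$. Take any random partition of $\{i\le n:X_i\in K\}$ into $S$ strings of at most $M$ members. Then for every $\zeta\in(0,1)$,*

$$E\sum_BH(B)\ \ge\ np\,(1-p-\log\theta)-\log(1/\zeta)\,ES-\frac{C''\zeta Mn}{\omega\Lambda}.$$

*Proof.* For each list $B$ of $\ell\le M$ distinct indices from $\{1,\dots,n\}$, define

$$W(B)=\zeta\,\theta^{-\ell}e^{-H(B)}\prod_{i\in B}1_K(X_i).$$

Integrating over the first location and the successive increments bounds the spatial part of $EW(B)$ by $p\,\omega^{\ell-1}Z_{\ell-1}$. Summing first over $\max B$ shows that the age factors of all lists of size $\ell$ add up to at most $n(1-e^{-\nu})^{-\ell}$. By Lemma 4 and the choice of $\theta$, these lists have total expected weight at most $C''\zeta n/(\omega\Lambda)$. Hence

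$$\sum_BEW(B)\le\frac{C''\zeta Mn}{\omega\Lambda}.\tag{7}$$

Let $N=\#\{i\le n:X_i\in K\}$ and

$$Y=(1-p)^{-(n-N)}\sum_{\mathcal P}\prod_{B\in\mathcal P}W(B),$$

where $\mathcal P$ runs over the partitions of $\{i\le n:X_i\in K\}$ into strings of at most $M$ members.

Fix a family of disjoint lists using $k$ indices in all. It contributes to $Y$ only if those $k$ demands lie in $K$ and the other $n-k$ do not. The latter event has probability $(1-p)^{n-k}$, which cancels the prefactor. By independence, the family contributes exactly $\prod_BEW(B)$ to $EY$. Dropping the requirement of disjointness gives

$$EY\le\prod_B\big(1+EW(B)\big)\le\exp\Big(\sum_BEW(B)\Big).\tag{8}$$

Keeping in $Y$ only the term of the given partition gives

$$\log Y\ge p(n-N)-N\log\theta-S\log(1/\zeta)-\sum_BH(B).$$

Take expectations, and use $EN=np$, $E\log Y\le\log EY$, (7) and (8). ∎

**Lemma 6.** *In heavy traffic, for any admissible policies and any fixed bounded measurable $c\ge0$,*

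$$\liminf_{\delta\to0}\ \delta^2\lambda\,T[c]\ \ge\ \frac4{25}\Big(\int c^{1/3}f^{2/3}\,dx\Big)^3 .$$

*Proof.* We may assume that the integral is positive. Fix disjoint compact sets $K_1,\dots,K_J$ and numbers $h_j,c_j>0$ such that

$$0<p_j=\int_{K_j}f\le10^{-3},\qquad f\le h_j\ \text{ and }\ c\ge c_j\ \text{ on }K_j .$$

Put

$$Q=\sum_jp_j(c_j/h_j)^{1/3},\qquad u=\frac{2.4}{9.077\,Q},\qquad u_j=u\,(c_j/h_j)^{1/3}.$$

Apply Lemmas 3 and 5 to the strings that Lemma 2 produces in $K_j$, with

$$r=\delta u_j,\qquad\omega=\pi h_ju_j^2\delta^2,\qquad\nu=28.4\,\omega,\qquad\zeta=\delta^4 .$$

Then $57.6\,\omega+\nu=86\,\omega$. As $\delta\to0$ we have $\theta\to\Lambda/28.4$, and

$$1-p_j-\log(\Lambda/28.4)\ \ge\ 5.799+\log(28.4/1.07)\ >\ 9.0777 .$$

After division by $n$ and passage to the upper limit in $n$, the two subtracted terms in Lemma 5 are $O(\delta\log(1/\delta))$ and $O(\delta)$. Now fix $\varepsilon\in(0,1)$. In Lemma 3, Lemma 1 lets us replace $a_i+M$ by $\lambda T_i/(1-\varepsilon)$, at a cost per demand of $O(\omega(M+R_\varepsilon))=O(\delta)$.

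Thus for every sufficiently small $\delta$, and then all sufficiently large $n$,

$$\frac{1.6\,EL_{K_j}}{n\delta u_j}+\frac{86\pi h_ju_j^2\delta^2\lambda}{1-\varepsilon}\cdot\frac1n\sum_{i\le n}E[1_{K_j}(X_i)T_i]\ \ge\ 9.077\,p_j .$$

Multiply by $u_j$, sum over $j$, and let $n\to\infty$. Since $h_ju_j^3=u^3c_j$ and $\sum_jEL_{K_j}\le\delta n+o(n)$,

$$1.6+\frac{86\pi u^3}{1-\varepsilon}\,\delta^2\lambda\,T[c]\ \ge\ 9.077\,uQ=2.4 .$$

Letting $\delta\to0$ and then $\varepsilon\to0$ yields

$$\liminf_{\delta\to0}\delta^2\lambda\,T[c]\ \ge\ \frac{0.8\,(9.077)^3}{86\pi\,(2.4)^3}\,Q^3\ \ge\ 0.1601\,Q^3 .\tag{9}$$

It remains to choose the sets. Given $\eta>0$, partition $\{cf>0\}$ into countably many Borel sets of probability at most $10^{-3}$, on each of which $c$ and $f$ vary by a factor at most $1+\eta$. Take compact subsets $K_j$ of positive probability from finitely many of them, and set $c_j=\inf_{K_j}c$ and $h_j=\sup_{K_j}f$. Then

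$$Q\ge(1+\eta)^{-2/3}\int_{\bigcup_jK_j}c^{1/3}f^{2/3}\,dx .$$

By inner regularity, the right side can be brought arbitrarily close to $\int c^{1/3}f^{2/3}$, or made arbitrarily large if that integral is infinite. ∎

### 3.2. A spatially unbiased lower bound

**Theorem 1.** *Under assumptions 1–3, in heavy traffic as defined in Section 2.1, any admissible spatially unbiased policies satisfy*

$$\liminf\ \frac{m^2v^2(1-\rho)^2}{\lambda}\,T\ \ge\ \gamma^2\Big(\int f^{1/2}(x)\,dx\Big)^2,\qquad\gamma=\frac25 .$$

*Proof.* Take $c=f^{-1/2}1_{\{f\ge\varepsilon\}}$. Both $\int cf$ and $\int c^{1/3}f^{2/3}$ equal $I_\varepsilon=\int_{\{f\ge\varepsilon\}}f^{1/2}$, which is finite and is positive for small $\varepsilon$. By (2) and Lemma 6,

$$I_\varepsilon\liminf\delta^2\lambda T\ge\gamma^2I_\varepsilon^3 .$$

Divide by $I_\varepsilon$, let $\varepsilon\to0$, and note that $\delta^2\lambda=m^2v^2(1-\rho)^2/\lambda$. ∎

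### 3.3. A spatially biased lower bound

**Theorem 2.** *Under assumptions 1–3, in heavy traffic as defined in Section 2.1, any admissible policies satisfy*

$$\liminf\ \frac{m^2v^2(1-\rho)^2}{\lambda}\,T\ \ge\ \gamma^2\Big(\int f^{2/3}(x)\,dx\Big)^3,\qquad\gamma=\frac25 .$$

*Proof.* Take $c=1$ in Lemma 6. ∎

*Remark.* The policy may change with the load, so both bounds hold for the infimum of $T$ over the relevant class. The support of $f$ may be unbounded. If the integral in either theorem diverges, the corresponding limit is infinite.

## 4. Heavy traffic policies

The unbiased and biased TSP policies of [4] divide a bounded service region into parts, with the fineness set by a parameter $k$. They collect batches in each part and serve the batches along optimal tours, first come first served. Write $T_U$ and $T_B$ for their system times.

The proofs of Theorems 3 and 5 in [4] show that, as $\rho\to1$,

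$$\limsup\delta^2\lambda T_U\le\frac{\beta^2}2\Big(1+\frac mk\Big)\Big(\int f^{1/2}\Big)^2,\qquad\limsup\delta^2\lambda T_B\le\frac{\beta^2}2\big(1+O(1/k)\big)\Big(\int f^{2/3}\Big)^3 .$$

Both results assume finite second moments of the interarrival and on-site times. The first assumes that $f$ is Lipschitz and bounded away from zero on the region. The second assumes that $f$ is piecewise uniform. Let $T_U^*$ be the infimum of $T$ over unbiased admissible policies, and $T_B^*$ the infimum over all admissible policies.

**Theorem 3.** *In heavy traffic, under the respective hypotheses of [4] just recalled,*

$$\limsup_{k\to\infty}\limsup_{\rho\to1}\frac{T_U}{T_U^*}\le\frac{25\beta^2}8,\qquad\limsup_{k\to\infty}\limsup_{\rho\to1}\frac{T_B}{T_B^*}\le\frac{25\beta^2}8 .$$

*Proof.* Divide the two upper bounds by the lower bounds of Theorems 1 and 2. ∎

With the estimate $\beta\approx0.712$, the guarantee is about $1.58$, compared with $1.79$ before. With the proved bound $\beta\le0.8810$ of [7], it is below $2.43$, compared with about $2.74$.

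## 5. On the tightness of the lower bounds

We do not claim that $2/5$ is optimal. The following check shows that the quoted value $\beta/\sqrt2$ cannot replace it in either theorem. We include it only to justify the comparison made in Section 1.1. It is not used elsewhere, and we claim no novelty for it.

**Proposition 1.** *Let $m=v=\lambda=1$, with Poisson arrivals, uniform locations in the unit square and constant on-site time $\rho$. There is a $\kappa<\beta^2/2$ such that, for all $\rho$ close to $1$, some causal unbiased policy has steady-state system time $\kappa/(1-\rho)^2$.*

*Proof.* Divide the square into $N$ equal square cells, with $N$ odd, and choose a period $P$. Batch $j\in\mathbb Z$ consists of the arrivals to cell $j\bmod N$ during $(jP/N-P,\ jP/N]$. The time origin of this schedule has a uniformly random phase. If lengths are multiplied by $\sqrt P$, the batches become independent unit-rate Poisson samples.

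In these units, lay an independently and uniformly shifted grid of boxes of side $640$ over each even batch. Call a box inside the cell *sparse* if it holds exactly $1024$ demands of the batch, and the discs of radius $5$ about them are disjoint and lie in the box. Postpone the demands in sparse boxes to the odd batch $j+N$.

Let $\eta>0$ be the probability that a typical point of a planar unit-rate Poisson process lies in a sparse box. Whatever its location, a demand of an even batch is postponed with probability at most $\eta$. As $P\to\infty$, the mean number postponed from such a batch is $(\eta+o(1))P/N$.

A tour has length at least $10\cdot1024$ inside a sparse box. Erasing this part and adding the boundary of the box at most twice restores a closed walk through the other demands. The added length is at most $5\cdot1024$, so each postponed demand saves at least $5$. Inserting it in the later tour costs at most twice its distance to that independent batch, which is at most $2+o(1)$ in mean even at a corner. By [1], the mean tour length, averaged over even and odd batches, is at most $(\beta-3\eta/2+o(1))P/N$.

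Return to the original units and take $\sqrt P=(\beta-\eta)/(1-\rho)$. Serve the batches in order, allowing each a constant time for travel from and to a depot. The mean work per batch, averaged over the two parities, is at most

$$P/N-(\eta/2-o(1))\sqrt P/N .$$

The workloads of the even batches are i.i.d., as are those of the odd batches. Both have variance $O(P)$, since the batch sizes do and a tour of $k$ points has length $O(\sqrt{k+1})$. Apply Kingman's inequality to the two centered sequences, giving each the drift $-\eta\sqrt P/(4N)$. For fixed $N$, the steady-state mean queueing delay of a batch is then at most $2P/N+O(\sqrt P)$.

Conditioning on a demand at $x$ adds one point to a batch. This affects at most two workloads, each of conditional mean $O(P/N)$. Hence the mean system time at $x$ satisfies, uniformly in $x$,

$$T(x)\le\tfrac12P\,\big(1+\eta+O(1/N)+o(1)\big).$$

Since $0<\eta<\beta<1$, we have $(\beta-\eta)^2(1+\eta)<\beta^2$. For large fixed $N$ there is thus a $\kappa<\beta^2/2$ with $T(x)\le\kappa/(1-\rho)^2$ for all $x$ and all $\rho$ close to $1$.

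Finally, hold each demand at $x$ for time $\kappa/(1-\rho)^2-T(x)$ before passing it to the policy. This shift preserves the law of the space-time Poisson input. Every location then has mean system time exactly $\kappa/(1-\rho)^2$. ∎

## 6. Further extensions

The route count alone gives a bound even when all future locations are known. Service must still begin after arrival.

**Theorem 4.** *If the policies have $T<\infty$ but are not required to be causal, Theorems 1 and 2 hold with $\gamma=\sqrt{2/\pi}\,/e\approx0.294$.*

*Proof.* Replace $\psi$ by zero. Lemmas 1 and 2 are unchanged. Lemma 3 holds without causality, with $57.6$ replaced by zero. Now $Z_k=\Lambda^k$ with $\Lambda=2/1.6^2$, and Lemma 5 holds with this value.

In the proof of Lemma 6 take $\nu=e^2\Lambda\omega$, so that $1-\log\theta\to3$, and make $\max_jp_j$ arbitrarily small. Then $86$ is replaced by $e^2\Lambda$, and $9.077$ by any number below $3$. The constant in (9) therefore approaches

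$$\frac{0.8\cdot3^3}{\pi e^2\Lambda\,(2.4)^3}=\frac2{\pi e^2}.$$

The proofs of Theorems 1 and 2 apply as before. ∎

## 7. Conclusions

The heavy traffic lower bounds for the planar DTRP hold with $\gamma=2/5$ for causal policies and arbitrary location densities. Where the TSP policies have been analyzed, they are therefore within a factor $25\beta^2/8\approx1.58$ of optimal.

Our argument uses only pairs of stops at most two places apart on one route. The pair count in Lemma 3 already pays for every pair within a string. A sharper estimate of the corresponding integrals, with the more distant pairs included, would give a larger constant by the same proof.
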